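\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}[1]{\operatorname{prox}_{#1}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Linf}{\underline{\mathcal{L}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
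\newcommand{\cO}{\mathcal{O}}
\newcommand{\algoone}{\textbf{AGD-RGA}}
\newcommand{\algotwo}{\textbf{APD-RGA}}
\numberwithin{equation}{section}

\title{On the Complexity of Weakly-convex Min-max Optimization without Strong Concavity or a Bounded Dual Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complexity guarantees for nonconvex--concave min-max problems usually require strong concavity or a bounded dual domain. We remove both and assume instead that the duality gap at the initial point is finite. Two alternating single-loop algorithms then find an $\eps$-stationary point in $\cO(\eps^{-3})$ iterations when the coupling has a Lipschitz gradient. For Lagrangians of nonlinear constraints, whose curvature grows with the multiplier, they need $\cO(\eps^{-7/2})$ iterations. We prove that both rates are optimal among all randomized algorithms using gradients and proximal steps, with no logarithmic gap. As a consequence, the $\eps^{-3}$ rate of the accelerated quadratic penalty method for linear constraints cannot be improved. Moreover, the matrix-free complexity of smooth nonlinear programming from a feasible point, without constraint qualification, is $\Theta(\eps^{-7/2})$.
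\end{abstract}

\section{Introduction}

Constrained optimization and regularized inverse problems both lead to min-max problems whose dual variable has no a priori bound. They take the form
\begin{equation}\label{eq:pb}
\min_{x\in\R^d}\ \sup_{y\in\R^n}\ \cL(x,y),\qquad \cL(x,y):=\Phi(x,y)-h(y),
\end{equation}
where the coupling $\Phi$ is smooth, weakly convex in $x$ and concave in $y$, and the regularizer $h$ is convex. We write $\varphi(x)=\sup_y\cL(x,y)$.

Tapia-Riera, Castera and Papadakis~\cite{TCP} analyze two alternating algorithms for~\eqref{eq:pb}, called GD-RGA and PD-RGA, under strong concavity in $y$. They stress that their analysis allows an unbounded dual domain, whereas the methods designed for merely concave problems do not. They leave the relaxation of strong concavity to future work. This raises the question of what can be computed when \emph{neither} hypothesis holds. The question is already present in their plug-and-play application, where strong concavity disappears as the weight of the data grows. It also covers the Lagrangian $f(x)+\ip{y}{c(x)}$ of a nonlinear program for which no constraint qualification is available.

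We answer it with matching upper and lower bounds. The upper bounds are attained by accelerated versions of the two algorithms of~\cite{TCP}. Let $h_\tau=h+\frac\tau2\norm{\cdot-y_0}^2$, $z_0=x_0$ and $y_{-1}=y_0$. For $k\ge0$,
\begin{equation}\label{eq:algo}
\left\{
\begin{aligned}
\tilde y_k&=y_k+\beta(y_k-y_{k-1}),\\
x_{k+1}&=\begin{cases}
z_k-\eta_x\nabla_x\Phi(x_k,\tilde y_k)&\quad(\algoone),\\
\prox{\eta_x\Phi(\cdot,\tilde y_k)}(z_k)&\quad(\algotwo),
\end{cases}\\
y_{k+1}&=\prox{\eta_yh_\tau}\big(\tilde y_k+\eta_y\nabla_y\Phi(x_{k+1},\tilde y_k)\big),\\
z_{k+1}&=z_k+\alpha(x_{k+1}-z_k).
\end{aligned}\right.
\end{equation}
The choice $\tau=\beta=0$, $\alpha=1$ gives back GD-RGA and PD-RGA.

In our setting $\varphi$ can be nonsmooth and can take the value $+\infty$. We therefore use the primal-dual notion of stationarity, also called game stationarity. For a Lagrangian, it is the approximate Karush--Kuhn--Tucker (KKT) condition.

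\begin{definition}[$\eps$-stationary points]\label{def:stat}
A pair $(x,y)$ is $\eps$-stationary for~\eqref{eq:pb} if
\[
\norm{\nabla_x\Phi(x,y)}\le\eps\qquad\text{and}\qquad\dist\big(\nabla_y\Phi(x,y),\partial h(y)\big)\le\eps .
\]
\end{definition}

\subsection{Main contributions}

Let $\Delta$ bound the initial duality gap $\sup_y\cL(x_0,y)-\inf_x\cL(x,y_0)$. We allow the Lipschitz constant of $\nabla_x\Phi(\cdot,y)$ to grow as $L_0+L_1\norm{y-y_0}$, and we denote the other block-wise Lipschitz constants by $L_{xy}$ and $L_{yy}$. For couplings that are affine in $y$ and for small $\eps$, we prove that the optimal number of oracle calls is
\begin{equation}\label{eq:main}
\Theta\left(\frac{L_{xy}\,\Delta^{3/2}}{\eps^3}\sqrt{L_0+\frac{L_1\Delta}{\eps}}\right).
\end{equation}
For general concave couplings with an $L$-Lipschitz gradient, it is $\Theta\big((L\Delta)^{3/2}\eps^{-3}\big)$. The hidden constants are absolute.

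The upper bounds are given by Theorem~\ref{thm:upper}. They need no projection, because the Lyapunov function controls the dual iterates. The lower bounds are given by Theorem~\ref{thm:lower}. They hold for arbitrary randomized algorithms, and the $\eps^{-3}$ bound holds for a bilinear interaction between $x$ and $y$. Both theorems cover a strong concavity modulus $\mu\ge0$, which enters only through $\mu+\eps^2/\Delta$. We also show that the finite gap cannot be replaced by the usual hypothesis that $\varphi$ is bounded below (Proposition~\ref{prop:nogap}).

Table~\ref{tab} lists the consequences for constrained optimization. For plug-and-play restoration, \algotwo{} runs with the step-size $\eta_x=1$ imposed by the denoiser, with a guarantee that is uniform in the regularization parameter.

\begin{table}[ht]
\centering
\caption{Matrix-free complexity of $\eps$-KKT points for a smooth nonconvex objective, from a feasible point and without constraint qualification. The earlier bounds are the best that we know of.}\label{tab}
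\smallskip
\begin{tabular}{lccc}
\toprule
Constraints & Earlier lower bound & Earlier upper bound & This paper\\
\midrule
$Ax=b$ & $\eps^{-2}$ \cite{CDHS,LLX} & $\eps^{-3}$ \cite{KMM} & $\Theta(\eps^{-3})$\\
$c(x)=0$ & $\eps^{-2}$ \cite{CDHS} & $\eps^{-4}$ \cite{Gra,LMX} & $\Theta(\eps^{-7/2})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Under strong concavity the complexity is of order $\sqrt\kappa\,\eps^{-2}$, where $\kappa$ is the condition number~\cite{LTZJ,WZZ,ZYGKH}. With a bounded dual domain, points satisfying Definition~\ref{def:stat} can be found in about $\eps^{-5/2}$ calls~\cite{KM,LJJ,OLR}. Recent work studies optimality in the bounded setting~\cite{PZL,WGY,ZXS}. The closest to ours is that of Zhang, Xu and So~\cite{ZXS}, who give a single-loop method with optimal leading-order complexity, including for game stationarity. These results depend on the dual diameter. Replacing that diameter by $\Delta/\eps$ suggests the exponent $3$ in~\eqref{eq:main}. It does not prove a lower bound here, because a bound on $\varphi(x_0)-\inf\varphi$ does not control the duality gap.

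\textbf{Closely-related work on constrained problems.}
For linear constraints, Kong, Melo and Monteiro~\cite{KMM} obtain the rate $\eps^{-3}$ with an accelerated quadratic penalty method. Our control of the dual iterates extends their penalty argument to general couplings. Faster rates require quantitative regularity of the constraints, such as a Slater margin~\cite{LMX} or a Hoffman constant~\cite{ZL}. The lower bounds of~\cite{LLX,SH} are of order $\eps^{-2}$ times a condition number of the constraint matrix. For nonconvex constraints and a feasible initial point, penalty methods achieve $\eps^{-4}$ up to logarithms~\cite{Gra,LMX}. The $\eps^{-2}$ bound of~\cite{CGT} concerns a weaker criterion, scaled by the size of the multiplier, and uses full Jacobians.

\textbf{Origin of the techniques.}
The ingredients of~\eqref{eq:algo} are known. The averaged center $z_k$ comes from~\cite{ZL,ZXSL} and the dual regularization from~\cite{XZXL}, and the two are combined in~\cite{LNPZ}. Nesterov's acceleration~\cite{Nes} is applied on the dual side in~\cite{OLR,TJNO}. Our lower bound uses chains of hidden directions~\cite{CDHS,WS}, slowed down by long linear paths as in~\cite{LTZJ,SH,ZYGKH}.

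The new element of the lower bound is the way stationarity propagates along the chain. In the classical chains, one coordinate has to move because the previous one has moved. This argument breaks down under a feasibility tolerance, which lets the two ends of a long path differ by much more than the size of such a move. In our chain, one \emph{partial derivative} has to be large because the previous one is large. Partial derivatives must balance across a path even at infeasible points.

\textbf{Organization.}
Section~\ref{sec:prelim} gives the assumptions and the auxiliary functions. Section~\ref{sec:upper} analyzes the two algorithms, and Section~\ref{sec:lower} proves the lower bounds. Applications are in Section~\ref{sec:appli}.

\section{Preliminary}\label{sec:prelim}

\begin{notation}
We use $\norm\cdot$ for the Euclidean and spectral norms, $\iota$ for indicator functions, and $\prox{\eta f}(x)$ for the minimizer of $f+\frac1{2\eta}\norm{\cdot-x}^2$, with $\prox{0f}(x)=x$. After a translation we assume that $y_0=0$.
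\end{notation}

\subsection{Assumptions and oracle model}

Fix $L_0,L_{xy},\Delta,\eps>0$ and $L_1,L_{yy},\mu\ge0$.

\begin{assumption}\label{as:1}
The coupling $\Phi$ is $C^1$ and concave in $y$. For all $x\in\R^d$ and $y\in\R^n$:
\begin{enumerate}[label=(\roman*)]
\item $\nabla_x\Phi(\cdot,y)$ is $(L_0+L_1\norm y)$-Lipschitz;
\item $\nabla_x\Phi(x,\cdot)$ and $\nabla_y\Phi(\cdot,y)$ are $L_{xy}$-Lipschitz, and $\nabla_y\Phi(x,\cdot)$ is $L_{yy}$-Lipschitz;
\item $h$ is proper and lower semicontinuous, and $h-\frac\mu2\norm\cdot^2$ is convex.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:2}
The value $\Linf:=\inf_x\cL(x,0)$ is finite and $\varphi(x_0)-\Linf\le\Delta$.
\end{assumption}

Our main interest is the case $\mu=0$. The results are expressed through
\begin{equation}\label{eq:eff}
\mu_\eps=\mu+\frac{\eps^2}{\Delta},\qquad L_\eps=L_0+L_1\sqrt{\frac{\Delta}{\mu_\eps}} .
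\end{equation}

\begin{definition}[Oracle complexity]\label{def:oracle}
An algorithm knows $h$, $x_0$ and the constants above. In one call, it chooses $(x,y)$ and $\eta\ge0$ with $\eta(L_0+L_1\norm y)<1$, and it receives
\[
w=\prox{\eta\Phi(\cdot,y)}(x),\qquad\Phi(w,y),\qquad\nabla\Phi(w,y).
\]
Its queries and its output are arbitrary measurable functions of the previous answers and of a random seed. We denote by $N(\eps)$ the least number of calls with which, in every dimension, some algorithm returns an $\eps$-stationary point with probability at least $1/2$ on each problem satisfying Assumptions~\ref{as:1} and~\ref{as:2}.
\end{definition}

The usual first-order oracle corresponds to $\eta=0$, and it is all that \algoone{} uses.

\subsection{Ingredients for the convergence analysis}

Set
\begin{equation}\label{eq:par1}
\tau=\frac{\eps^2}{48\Delta},\qquad\nu=\mu+\tau,\qquad Y=4\sqrt{\Delta/\nu},\qquad\ell=L_0+3L_1Y,
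\end{equation}
and let $p\ge2\ell$. For the analysis only, we restrict the dual variable to a ball by defining $H=h_\tau+\iota_{\{\norm y\le Y\}}$. This function is $\nu$-strongly convex. For $\norm y\le3Y$, the function
\[
P(x,y,z)=\Phi(x,y)+\tfrac p2\norm{x-z}^2
\]
is $\frac p2$-strongly convex in $x$. We denote its minimizer by $X(y,z)$. For $y\in\dom H$ let
\[
\cD(y,z)=\min_xP(x,y,z)-H(y),\qquad\psi(z)=\max_y\cD(y,z),\qquad\cG(y,z)=\psi(z)-\cD(y,z).
\]
The function $\cD(\cdot,z)$ is $\nu$-strongly concave. Let $\hat y(z)$ be its maximizer and $\hat x(z)=X(\hat y(z),z)$. The strongly convex--strongly concave function $P(\cdot,\cdot,z)-H$ has a saddle point~\cite[Thm.~37.6]{Roc}, which can only be $(\hat x(z),\hat y(z))$. Hence
\begin{equation}\label{eq:saddle}
\psi(z)=\min_x\max_y\{P(x,y,z)-H(y)\}=\max_y\{P(\hat x(z),y,z)-H(y)\}.
\end{equation}

\begin{lemma}[Dependence on the center]\label{lem:center}
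Let Assumptions~\ref{as:1} and~\ref{as:2} hold. For all $y\in\dom H$ and $z,z'\in\R^d$:
\begin{enumerate}[label=(\roman*)]
\item $\norm{X(y,z')-X(y,z)}\le2\norm{z'-z}$;
\item $\psi(z')\le\psi(z)+p\ip{z-\hat x(z)}{z'-z}+\frac p2\norm{z'-z}^2$;
\item $\sqrt{\cG(y,z')}\le\sqrt{\cG(y,z)}+\sqrt p\norm{z'-z}$;
\item $\frac\nu2\norm{\hat y(z')-\hat y(z)}^2\le p\norm{z'-z}^2$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:center}. The next inequality takes over the role of the dual diameter.

\begin{lemma}[Size of the dual variable]\label{lem:dual}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. For all $y\in\dom H$ and $z\in\R^d$,
\[
\frac\nu4\norm y^2\le\psi(z)-\Linf+\cG(y,z).
\]
\end{lemma}
\begin{proof}
Strong concavity gives $\frac\nu2\norm{y-\hat y(z)}^2\le\cG(y,z)$. Since $\cD(0,z)\ge\Linf$, the same inequality at $y=0$ gives $\frac\nu2\norm{\hat y(z)}^2\le\psi(z)-\Linf$. It remains to add the two.
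\end{proof}

\section{Convergence analysis for \algoone{} and \algotwo{}}\label{sec:upper}

We analyze the two algorithms together. With $\tau,\nu,\ell$ as in~\eqref{eq:par1}, we take $\eta_x=1/p$, where $p=16\ell$ for \algoone{} and $p=2\ell$ for \algotwo. The other parameters are
\begin{equation}\label{eq:par2}
\frac1{\eta_y}=M:=2L_{yy}+\frac{16L_{xy}^2}{p}+3\nu,\qquad
\theta=\sqrt{\frac{\nu}{M+\nu}},\qquad\beta=\frac{1-\theta}{1+\theta},\qquad\alpha=\frac\theta{10}.
\end{equation}
Note that $\theta\le1/2$.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and run either algorithm with these parameters. The pair $(x_{k+1},y_{k+1})$ is $\eps$-stationary whenever
\begin{equation}\label{eq:test}
\norm{\nabla_x\Phi(x_{k+1},y_{k+1})}\le\eps\qquad\text{and}\qquad\norm{y_{k+1}-\tilde y_k}\le\eta_y\eps/3 .
\end{equation}
This test fails for at most $120\,(p/\theta+M)\,\Delta/\eps^2$ indices $k$. In particular, for an absolute constant $C$,
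\begin{equation}\label{eq:upper}
N(\eps)\le\frac{C\Delta}{\eps^2}\left(\sqrt{\frac{L_\eps(L_{xy}^2+L_\eps L_{yy})}{\mu_\eps}}+L_\eps+L_{yy}+\frac{L_{xy}^2}{L_\eps}+\mu_\eps\right).
\end{equation}
\end{theorem}

Until Section~\ref{sec:proofupper}, the sequences are those generated by~\eqref{eq:algo} with $H$ in place of $h_\tau$. Thus $\norm{y_k}\le Y$ and $\norm{\tilde y_k}\le3Y$. We will then show that this substitution does not change the iterates.

\begin{notation}
We set $v_k=y_{k-1}+(y_k-y_{k-1})/\theta$, $r_k=\nabla_xP(x_{k+1},y_{k+1},z_k)$ and
\[
E_k(z)=\cG(y_k,z)+\frac\nu2\norm{v_k-\hat y(z)}^2+\frac p{16}\norm{x_k-X(y_k,z)}^2 .
\]
\end{notation}

\subsection{Control of \texorpdfstring{$E_k$}{Ek}}

For a fixed center, the dual update is an inexact accelerated step on $\cD(\cdot,z)$. Such errors usually accumulate. Here they are absorbed by the strong convexity of $P$ in $x$, so one gradient step in $x$ is enough.

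\begin{lemma}[Contraction at a fixed center]\label{lem:contract}
For every $k\ge0$,
\[
E_{k+1}(z_k)+\frac3{4p}\norm{r_k}^2+\frac M4\norm{y_{k+1}-\tilde y_k}^2+\frac{\theta p}4\norm{x_{k+1}-\hat x(z_k)}^2\le(1-\theta)E_k(z_k).
\]
\end{lemma}
\begin{proof}
We omit the argument $z_k$ and write $x^+=x_{k+1}$, $y^+=y_{k+1}$ and $\delta=\norm{y^+-\tilde y_k}$. The point $y^+$ minimizes the $(M+\nu)$-strongly convex function $H-\ip{\nabla_y\Phi(x^+,\tilde y_k)}{\cdot}+\frac M2\norm{\cdot-\tilde y_k}^2$. Since $\Phi(x^+,\cdot)$ is concave and $L_{yy}$-smooth, every $y\in\dom H$ satisfies
\[
P(x^+,y)-H(y)+\frac{M+\nu}2\norm{y-y^+}^2+\frac{M-L_{yy}}2\delta^2\le P(x^+,y^+)-H(y^+)+\frac M2\norm{y-\tilde y_k}^2 .
\]
Strong convexity in $x$ gives
\[
P(x^+,y)-H(y)\ge\cD(y)+\frac p4\norm{x^+-X(y)}^2,\qquad P(x^+,y^+)-H(y^+)\le\cD(y^+)+\frac1p\norm{r_k}^2 .
\]
Therefore
\begin{multline}\label{eq:key}
\cG(y^+)+\frac p4\norm{x^+-X(y)}^2+\frac{M+\nu}2\norm{y-y^+}^2+\frac{M-L_{yy}}2\delta^2\\
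\le\cG(y)+\frac M2\norm{y-\tilde y_k}^2+\frac1p\norm{r_k}^2 .
\end{multline}

We add~\eqref{eq:key} at $y=y_k$ with weight $1-\theta$ and at $y=\hat y$ with weight $\theta$. To collect the squares, let $y_\theta=(1-\theta)y_k+\theta\hat y$. For every $u$,
\[
(1-\theta)\norm{y_k-u}^2+\theta\norm{\hat y-u}^2=\norm{y_\theta-u}^2+\theta(1-\theta)\norm{y_k-\hat y}^2 .
\]
The definitions of $v_k$ and $\beta$ give
\[
y^+-y_\theta=\theta(v_{k+1}-\hat y),\qquad\tilde y_k-y_\theta=\frac{\theta}{1+\theta}\big((v_k-\hat y)+\theta(y_k-\hat y)\big).
\]
We have $(M+\nu)\theta^2=\nu$ and $M\theta^2=\nu(1-\theta^2)$, so by convexity of the squared norm
\[
\frac M2\norm{\tilde y_k-y_\theta}^2\le\frac{\nu(1-\theta)}2\big(\norm{v_k-\hat y}^2+\theta\norm{y_k-\hat y}^2\big).
\]
The terms in $\norm{y_k-\hat y}^2$ cancel, and we obtain
\begin{multline}\label{eq:acc}
\cG(y^+)+\frac\nu2\norm{v_{k+1}-\hat y}^2+\frac{(1-\theta)p}4\norm{x^+-X(y_k)}^2+\frac{\theta p}4\norm{x^+-\hat x}^2+\frac{M-L_{yy}}2\delta^2\\
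\le(1-\theta)\Big(\cG(y_k)+\frac\nu2\norm{v_k-\hat y}^2\Big)+\frac1p\norm{r_k}^2 .
\end{multline}

It remains to bound $r_k$. For \algoone, $r_k=\nabla_x\Phi(x^+,y^+)-\nabla_x\Phi(x_k,\tilde y_k)$. For \algotwo, $r_k=\nabla_x\Phi(x^+,y^+)-\nabla_x\Phi(x^+,\tilde y_k)$. In both cases $\norm{r_k}\le\frac p{16}\norm{x^+-x_k}+L_{xy}\delta$. Strong convexity also gives $\norm{x^+-X(y^+)}\le2\norm{r_k}/p$. Hence
\begin{multline*}
\frac p{16}\norm{x^+-X(y^+)}^2+\frac7{4p}\norm{r_k}^2\le\frac2p\norm{r_k}^2\\
\le\frac p{32}\norm{x^+-X(y_k)}^2+\frac p{32}\norm{x_k-X(y_k)}^2+\frac{4L_{xy}^2}p\delta^2 .
\end{multline*}
We add this to~\eqref{eq:acc} and use $1-\theta\ge\frac12$ and $\frac{M-L_{yy}}2-\frac{4L_{xy}^2}p\ge\frac M4$.
\end{proof}

\begin{lemma}[Lyapunov inequality]\label{lem:lyap}
The sequence $V_k=\psi(z_k)-\Linf+E_k(z_k)$ satisfies $V_0\le3\Delta$ and
\[
V_{k+1}\le V_k-\frac{\theta}{40p}\norm{\nabla_x\Phi(x_{k+1},y_{k+1})}^2-\frac M4\norm{y_{k+1}-\tilde y_k}^2 .
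\]
\end{lemma}
\begin{proof}
Let $s=x_{k+1}-z_k$, so that $z_{k+1}-z_k=\alpha s$. By Lemma~\ref{lem:center}, the square roots of the three terms of $E_{k+1}$ are Lipschitz in $z$ with constants $\sqrt p$, $\sqrt p$ and $\sqrt p/2$. Thus $\sqrt{E_{k+1}}$ is $\frac32\sqrt p$-Lipschitz, and Young's inequality gives
\[
E_{k+1}(z_{k+1})\le(1+\theta)E_{k+1}(z_k)+\frac94\Big(1+\frac1\theta\Big)p\alpha^2\norm s^2 .
\]
In Lemma~\ref{lem:center}(ii) we write $z_k-\hat x(z_k)=-s+(x_{k+1}-\hat x(z_k))$ and get
\[
\psi(z_{k+1})\le\psi(z_k)-\alpha p\norm s^2+\frac{\theta p}4\norm{x_{k+1}-\hat x(z_k)}^2+\Big(\frac1\theta+\frac12\Big)p\alpha^2\norm s^2 .
\]
The terms in $\alpha^2$ sum to at most $5p\alpha^2\norm s^2/\theta=\frac12\alpha p\norm s^2$. With Lemma~\ref{lem:contract} and $(1+\theta)(1-\theta)\le1$, this yields
\[
V_{k+1}\le V_k-\frac{\theta p}{20}\norm s^2-\frac3{4p}\norm{r_k}^2-\frac M4\norm{y_{k+1}-\tilde y_k}^2 .
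\]
The stated inequality follows from $\nabla_x\Phi(x_{k+1},y_{k+1})=r_k-ps$.

At $k=0$ we have $v_0=0$ and $\frac\nu2\norm{\hat y(x_0)}^2\le\cG(0,x_0)$. Moreover $\frac p2\norm{x_0-X(0,x_0)}^2\le\cD(0,x_0)-\Linf$. Hence
\[
E_0(x_0)\le2\big(\psi(x_0)-\cD(0,x_0)\big)+\tfrac18\big(\cD(0,x_0)-\Linf\big)\le2\big(\psi(x_0)-\Linf\big).
\]
By~\eqref{eq:saddle}, $\psi(x_0)\le\varphi(x_0)\le\Linf+\Delta$, so $V_0\le3\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}

\begin{proof}
Lemmas~\ref{lem:dual} and~\ref{lem:lyap} give $\frac\nu4\norm{y_k}^2\le V_k\le3\Delta$. Thus
\[
\norm{y_k}\le\sqrt{12\Delta/\nu}<Y\qquad\text{for all }k .
\]
Each $y_{k+1}$ lies in the interior of the ball, so it also solves the convex proximal subproblem without the ball constraint. By induction, the sequences generated with $H$ and with $h_\tau$ coincide. We also have $\tau\norm{y_k}\le\sqrt{12\tau\Delta}=\eps/2$.

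The optimality condition of the dual step is
\[
\nabla_y\Phi(x_{k+1},\tilde y_k)+M(\tilde y_k-y_{k+1})-\tau y_{k+1}\in\partial h(y_{k+1}).
\]
Since $L_{yy}\le M/2$, the distance from $\nabla_y\Phi(x_{k+1},y_{k+1})$ to $\partial h(y_{k+1})$ is at most $\frac32M\norm{y_{k+1}-\tilde y_k}+\eps/2$. Hence~\eqref{eq:test} implies $\eps$-stationarity.

Whenever~\eqref{eq:test} fails, the nonincreasing sequence $V_k\in[0,3\Delta]$ drops by at least $\eps^2\min\{\theta/(40p),1/(36M)\}$. This bounds the number of failures. An iteration and its test use at most three calls. Finally, \eqref{eq:upper} follows from $L_\eps\le\ell\le84L_\eps$, $\mu_\eps/48\le\nu\le\mu_\eps$ and $(p/\theta)^2=4p^2+(2p^2L_{yy}+16pL_{xy}^2)/\nu$.
\end{proof}

\begin{remark}\label{rem:weak}
For \algotwo, the proof uses Assumption~\ref{as:1}(i) only through the $(L_0+L_1\norm y)$-weak convexity of $\Phi(\cdot,y)$. For both algorithms, $\varphi(x_0)$ is used only to bound $\psi(x_0)$. By~\eqref{eq:saddle}, it is enough that $\varphi(\bar x)+\frac p2\norm{\bar x-x_0}^2-\Linf\le\Delta$ for some point $\bar x$, which need not be known.
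\end{remark}

\section{Lower bounds}\label{sec:lower}

We now show that the leading term of~\eqref{eq:upper} is unavoidable.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, whenever $L_0\Delta\ge10^7\eps^2$ and $L_{xy}^2\ge L_\eps\mu_\eps$,
\[
N(\eps)\ge c\,\frac{\Delta}{\eps^2}\,L_{xy}\sqrt{\frac{L_\eps}{\mu_\eps}} .
\]
The hard problems have $h=\frac\mu2\norm\cdot^2$ and a coupling that is affine in $y$, with $\nabla_y\Phi(x_0,\cdot)=0$. When $L_1=0$, the coupling has the form $g(x)+\ip{y}{Ax}$.
\end{theorem}

\begin{corollary}\label{cor:tight}
Suppose in addition that $L_\eps L_{yy}\le L_{xy}^2\le L_\eps^3/\mu_\eps$. Then
\[
N(\eps)=\Theta\Big(\Delta\,\eps^{-2}L_{xy}\sqrt{L_\eps/\mu_\eps}\Big).
\]
In particular, for $\mu=0$ and all small enough $\eps$, the complexity is~\eqref{eq:main} when $L_{yy}=0$. It is $\Theta((L\Delta)^{3/2}\eps^{-3})$ over couplings with an $L$-Lipschitz gradient.
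\end{corollary}
\begin{proof}
Under these conditions, each term in the parentheses of~\eqref{eq:upper} is at most $\sqrt2\,L_{xy}\sqrt{L_\eps/\mu_\eps}$. For $\mu=L_{yy}=0$ the conditions hold for small $\eps$, because $\mu_\eps\to0$ and $L_\eps\mu_\eps\to0$. For the last claim take $L_1=0$. Use Theorem~\ref{thm:upper} with $L_0=L_{xy}=L_{yy}=L$, and Theorem~\ref{thm:lower} with $L_0=L_{xy}=L/2$.
\end{proof}

The same construction shows why Assumption~\ref{as:2} involves $\Linf$ and not $\inf\varphi$.

\begin{proposition}\label{prop:nogap}
Let $\mu=L_1=0$ and $L_0\Delta\ge10^7\eps^2$. If Assumption~\ref{as:2} is replaced by $\varphi(x_0)-\inf\varphi\le\Delta$, then $N(\eps)=+\infty$. This holds even if $y_0$ is required to maximize $\cL(x_0,\cdot)$.
\end{proposition}

\subsection{The hard problem}

We work with normalized constants and rescale in Section~\ref{sec:prooflower}. Fix integers $T,m\ge1$ and reals $\Lambda>0$, $\bar\mu\ge0$, and set
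\[
W=\frac{m\sqrt T}{\Lambda},\qquad\Gamma=\frac W{20}+6\bar\mu W^2,\qquad R=20(8T+4\Gamma).
\]

\textbf{The matrix.} The variables form $T$ paths. Path $i$ consists of the blocks
\[
x_{i,0},\ y_{i,1},\ x_{i,1},\ \dots,\ y_{i,m},\ x_{i,m}\ \in\R^D,
\]
where $D$ will be large. We list the paths one after another and number all blocks from $1$ to $K=T(2m+1)$. Let $O_1,\dots,O_K$ be orthogonal matrices, let $e_1$ be a fixed unit vector, and put $e_{k+1}=O_ke_k$. We call $e_k$ the hidden vector of block $k$. Let $\omega_0=\omega_m=m^{-1/2}$, and $\omega_j=1$ for $0<j<m$. If $y_{i,j}$ is block number $k$, we define
\[
(Ax)_{i,j}=\Lambda\big(\omega_jO_k^\top x_{i,j}-\omega_{j-1}O_{k-1}x_{i,j-1}\big).
\]
Let $b_i$ and $a_i$ be the inner products of $x_{i,0}$ and $x_{i,m}$, respectively, with their hidden vectors. These are $2T$ orthonormal coordinates of $x$. We set $b_{T+1}=0$ and $S(x)=\sum_{i=1}^T(a_i-b_i)$.

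\textbf{The function.} Let $\varrho(t)=\int_0^t\min\{1,\max\{0,u\}\}\,du$, and define
\[
s(b)=b-\varrho(b-\tfrac12)+\varrho(-b-\tfrac12),\qquad\chi(a)=\tfrac12\big(1-s(a-2)\big).
\]
The function $s$ is the identity on $[-\frac12,\frac12]$ and equals $\pm1$ outside $[-\frac32,\frac32]$. The function $\chi$ equals $1$ for $a\le\frac12$ and $0$ for $a\ge\frac72$, with $|\chi'|\le\frac12$. Consecutive paths interact through
\[
\gamma(a,b)=\varrho(a-\tfrac72)-b+\chi(a)s(b).
\]
Since $|\partial_a\gamma|=|\chi'(a)s(b)|\le\frac12$ for $a\le\frac72$, we have
\begin{align}
&\gamma=0\ \text{ on }[-\tfrac12,\tfrac12]^2,\label{eq:flat}\\
&\partial_a\gamma(a,b)>\tfrac12\ \Longrightarrow\ a>\tfrac72\ \text{ and }\ \partial_b\gamma(a,b)=-1 .\label{eq:force}
\end{align}
The first property hides the paths that have not been reached. The second holds for every value of $b$, and it is the one that withstands infeasibility. Finally, let
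\begin{gather*}
G(x)=-b_1+\sum_{i=1}^T\gamma(a_i,b_{i+1}),\qquad q(x)=2T\varrho\Big(\frac{\norm x-R}{\sqrt T}\Big)-7T-\Gamma,\\
g=q+T\varrho\Big(\frac{G-q}T\Big).
\end{gather*}
Thus $g$ is a smoothed maximum of $G$ and $q$. The function $q$ makes $g$ bounded below and makes distant queries uninformative. We have
\begin{equation}\label{eq:gradg}
\nabla g=\pi\nabla G+(1-\pi)\nabla q,\qquad\pi=\varrho'\big((G-q)/T\big)\in[0,1].
\end{equation}
Since $q$ eventually grows with slope $2\sqrt T$, there is a radius $R'>0$, independent of $D$ and of the matrices, such that $q(x)\ge\sqrt{2T}\norm x$ whenever $\norm x\ge R'$.

\begin{lemma}\label{lem:basic}
For every choice of the orthogonal matrices:
\begin{enumerate}[label=(\roman*)]
\item $\norm{\nabla G}\le\sqrt{2T}$, $\norm{\nabla g}\le2\sqrt T$, $\nabla g$ is $14$-Lipschitz, and $G\le q=g$ when $\norm x\ge R'$. This remains true if some of the terms $\gamma(a_i,b_{i+1})$ are deleted from $G$.
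\item $g(0)=-T/2$, $g\ge G-T/2$ and $g\ge-7T-\Gamma$.
\item $G(x)\ge S(x)-5T$ and $\ip{\nabla G(x)}x\ge S(x)-8T$.
\item $\norm A\le2\Lambda$, $|S(x)|\le W\norm{Ax}$ and $\Lambda\norm y\le\sqrt2\,m\norm{A^\top y}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:basic}.

\subsection{Location of the stationary points}

We say that $x$ is \emph{terminal} if $\norm x\le R'$ and $a_T>\frac72$.

\begin{lemma}\label{lem:terminal}
If $\norm{\nabla g(x)+A^\top y}\le\frac1{20}$ and $\norm{Ax}\le\frac1{20}+2\bar\mu\norm y$ for some $y$, then $x$ is terminal.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(i) and (iv), $\norm y\le\sqrt2\,m(2\sqrt T+\frac1{20})/\Lambda\le3W$. Hence $\norm{Ax}\le\Gamma/W$, $|S(x)|\le\Gamma$ and $|\ip y{Ax}|\le3\Gamma$.

We first show that $q$ has almost no effect at $x$, namely
\begin{equation}\label{eq:pi}
(1-\pi)\sqrt T\le\tfrac1{20}.
\end{equation}
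Suppose that $\pi<1$. Then $q(x)>G(x)-T\ge-6T-\Gamma$ by Lemma~\ref{lem:basic}(iii). So the value of $\varrho$ in the definition of $q(x)$ exceeds $\frac12$, and its argument exceeds $1$. This gives $\norm x>R$ and $\nabla q(x)=2\sqrt Tx/\norm x$. Taking the inner product of $\nabla g(x)+A^\top y$ with $x$ and using~\eqref{eq:gradg}, we get
\[
2(1-\pi)\sqrt T\norm x\le\tfrac1{20}\norm x+8T+4\Gamma\le\tfrac1{10}\norm x .
\]
This proves~\eqref{eq:pi}. In particular $\pi>0$, so $G(x)>q(x)$ and $\norm x\le R'$. Moreover, $\norm{\nabla g(x)-\nabla G(x)}\le(1-\pi)(2+\sqrt2)\sqrt T\le\frac15$, and therefore
\[
\norm{\nabla G(x)+A^\top y}\le\tfrac14 .
\]

Let $u_i$ be the vector supported on path $i$ whose two end blocks are their hidden vectors, and whose other $x$-blocks are their hidden vectors divided by $\sqrt m$. Then $Au_i=0$ and $\norm{u_i}\le\sqrt3$. Taking the inner product with $u_i$ eliminates $y$:
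\[
|\partial_{b_i}G+\partial_{a_i}G|\le\tfrac{\sqrt3}4<\tfrac12,\qquad i=1,\dots,T.
\]
We have $\partial_{b_1}G=-1$. If $\partial_{b_i}G=-1$, then $\partial_{a_i}G>\frac12$. By~\eqref{eq:force}, this gives $a_i>\frac72$ and, for $i<T$, $\partial_{b_{i+1}}G=-1$. By induction, $a_T>\frac72$.
\end{proof}

\subsection{Control of the information}

Now let $O_1,\dots,O_K$ be independent and Haar distributed. In one \emph{round}, a procedure submits $(x,y)$ and a real number $\eta$ with $|\eta|<1/14$. It receives $Ax$, $A^\top y$, the unique solution $w$ of $w+\eta\nabla g(w)=x$, and the values $g(w)$ and $\nabla g(w)$.

\begin{lemma}\label{lem:info}
For $D$ large enough, every randomized procedure with at most $mT$ rounds outputs a terminal point with probability at most $1/4$.
\end{lemma}
\begin{proof}
We may assume that exactly $mT$ rounds are used, and we regard the output as the query of round $mT+1\le K-1$.

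Let $G_t$ be obtained from $G$ by deleting the terms $\gamma(a_i,b_{i+1})$ for which $x_{i,m}$ has block number larger than $t$. Let $g_t$ be the corresponding function. It depends on the matrices only through $e_1,\dots,e_{t+1}$. Consider the simulated run in which round $t$ is answered with $g_t$ in place of $g$, and let $\xi^t_k$ be block $k$ of its $t$-th query, with $\xi^t_{K+1}=0$. The products with $A$ and $A^\top$ are determined by the vectors $O_k\xi_k^t$ and $O_k^\top\xi_{k+1}^t$. Let $\Pi_k^t$ be the orthogonal projector onto
\[
F_k^t=\operatorname{span}\{\xi_k^r,\ O_k^\top\xi_{k+1}^r:\ 1\le r\le t\}.
\]
We claim that, for $D>2K$,
\begin{equation}\label{eq:overlap}
\big(\mathbb E\norm{\Pi_k^te_k}^2\big)^{1/2}\le t\sqrt{\frac{2K}{D-2K}}\qquad\text{for }0\le t\le mT+1\text{ and }t<k\le K .
\end{equation}

This is clear for $t=0$. We pass from $(t,k)$ to $(t+1,k+1)$, where $t<k<K$. Condition on the seed and on all $O_j$ with $j\ne k$. This fixes $e_1,\dots,e_k$, hence $g_1,\dots,g_t$. The first $t$ rounds then access $O_k$ only through $2t$ adaptively chosen products with $O_k$ or $O_k^\top$. Condition also on the results of these products. This fixes the first $t+1$ queries, the spaces $F_k^t$ and $F_{k+1}^{t+1}$, and the restriction of $O_k$ to $F_k^t$. By invariance of the Haar measure, applied after each product, $O_k$ is conditionally a uniformly distributed isometry from $(F_k^t)^\perp$ onto $(O_kF_k^t)^\perp$. Now write
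\[
e_{k+1}=O_k\Pi_k^te_k+O_k(e_k-\Pi_k^te_k).
\]
The first term has norm $\norm{\Pi_k^te_k}$. The second is conditionally uniform on a sphere of radius at most $1$, in a subspace of dimension at least $D-2K$. Since $\dim F_{k+1}^{t+1}\le2K$, its projection onto $F_{k+1}^{t+1}$ has mean square at most $2K/(D-2K)$. The triangle inequality in $L^2$ proves~\eqref{eq:overlap}.

By Markov's inequality and a union bound, for $D$ large enough the following event has probability at least $3/4$:
\begin{equation}\label{eq:event}
|\ip{\xi_k^t}{e_k}|\le\frac{\norm{\xi_k^t}}{4R'}\qquad\text{for }1\le t\le mT+1\text{ and }t<k\le K .
\end{equation}
We check that on this event all the simulated answers are correct. Let $w$ be the point returned in round $t$. If $\norm w>R'$, then $g=q=g_t$ near $w$. Suppose that $\norm w\le R'$, and let $k>t$ be a block appearing in a deleted term. The function $G_t$ does not depend on this block. By~\eqref{eq:gradg}, block $k$ of $\nabla g_t(w)$ is therefore $\zeta w_k$ for some $\zeta\in[0,2]$, and $w_k=\xi_k^t/(1+\eta\zeta)$. Then~\eqref{eq:event} gives $|\ip{w_k}{e_k}|\le\frac14$. By~\eqref{eq:flat} the deleted terms vanish near $w$, so again $g=g_t$ near $w$.

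On the event~\eqref{eq:event}, the true and simulated runs therefore coincide. Their output satisfies $\norm x>R'$ or $|a_T|\le\frac14$, so it is not terminal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

We build two normalized problems. The second one forces a large multiplier and uses it to increase the curvature.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume for now that $\Gamma\le T$. In both problems the initial point is the origin and the regularizer is $\frac{\bar\mu}2\norm\cdot^2$.

\textbf{Problem I.} Let $\Phi(x,y)=g(x)+\ip y{Ax}$. By Lemma~\ref{lem:basic}, the Lipschitz constant in $x$ is at most $14$, the cross constant is at most $2\Lambda$, and the initial gap $g(0)-\inf g$ is at most $8T$. By Lemma~\ref{lem:terminal}, every $\frac1{21}$-stationary point has a terminal $x$.

\textbf{Problem II.} Add a scalar primal variable $t$ and a scalar dual variable $u$, and let
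\[
\Phi\big((x,t),(y,u)\big)=f(t)+\frac uW\big(g(x)-g(0)-t\big)+\ip y{Ax},\qquad f(t)=T\varrho\Big(\frac tT+10\Big).
\]
The Lipschitz constant in $(x,t)$ is at most $1/T+14|u|/W$. The cross constant is at most $\sqrt{4\Lambda^2+(4T+1)/W^2}\le3\Lambda$. The initial gap $f(0)-\inf f$ is at most $10T$.

Consider a $\frac1{21}$-stationary point. The derivative in $t$ gives $|f'(t)-u/W|\le\frac1{21}$, so $|u|\le2W$. The derivative in $u$ then gives
\[
|g(x)-g(0)-t|\le W\big(\tfrac1{21}+\bar\mu|u|\big)\le\Gamma\le T .
\]
By Lemma~\ref{lem:basic}(ii), $t\ge-9T$. Hence $f'(t)=1$ and $|u/W-1|\le\frac1{21}$. The pair $(x,Wy/u)$ now satisfies the hypotheses of Lemma~\ref{lem:terminal}, so $x$ is terminal.

\textbf{Rescaling.} Put $\bar\ell=L_\eps/2016$ and $\varsigma=21\eps/\bar\ell$. We replace the normalized objective $\cL$ by $\bar\ell\varsigma^2\cL(\cdot/\varsigma,\cdot/\varsigma)$. This multiplies values by $441\eps^2/\bar\ell$, gradients by $21\eps$ and curvatures by $\bar\ell$. Thus $\eps$-stationary points correspond to $\frac1{21}$-stationary points of the normalized problem. Choose
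\[
T=\Big\lfloor\frac{\bar\ell\Delta}{4410\,\eps^2}\Big\rfloor,\qquad
m=\Big\lfloor\frac{L_{xy}}{24\sqrt{\bar\ell\mu_\eps}}\Big\rfloor,\qquad
\Lambda=\frac{L_{xy}}{3\bar\ell},\qquad\bar\mu=\frac\mu{\bar\ell}.
\]
The hypotheses of the theorem ensure that $T,m\ge1$. Each floor is thus at least half of its argument, and
\begin{equation}\label{eq:W}
\frac{\bar\ell\Delta}{\eps^2}\le8820\,T,\qquad\frac1{16}\sqrt{\frac{T\bar\ell}{\mu_\eps}}\le W\le\frac18\sqrt{\frac{T\bar\ell}{\mu_\eps}} .
\end{equation}
Since $\mu_\eps\ge\eps^2/\Delta$ and $\mu_\eps\ge\mu$, we get $W\le12T$ and $6\bar\mu W^2\le T/10$. So $\Gamma\le T$, as we assumed. Both rescaled problems satisfy Assumption~\ref{as:1}(ii)--(iii) and Assumption~\ref{as:2}.

It remains to meet Assumption~\ref{as:1}(i). If $L_0\ge L_\eps/2$, we use Problem~I, for which $14\bar\ell\le L_0$. Otherwise $L_1\sqrt{\Delta/\mu_\eps}\ge L_\eps/2$, and we use Problem~II. Its rescaled Lipschitz constant is at most $\bar\ell/T+14\bar\ell|u|/(\varsigma W)$. By~\eqref{eq:W}, $\varsigma W\ge\frac1{72}\sqrt{\Delta/\mu_\eps}$, and hence
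\[
\frac{\bar\ell}T\le\frac{8820\,\eps^2}\Delta\le L_0,\qquad\frac{14\bar\ell}{\varsigma W}\le\frac{L_\eps}2\sqrt{\frac{\mu_\eps}\Delta}\le L_1 .
\]

\textbf{Conclusion.} Each call of Definition~\ref{def:oracle} can be answered with three rounds. In normalized variables, the first round computes $A^\top y$. The second solves $w+\eta'\nabla g(w)=x-\eta A^\top y$, where $\eta'=\eta$ in Problem~I and $\eta'=\eta u/W$ in Problem~II. The restriction on $\eta$ and the bounds just proved give $|\eta'|<1/14$. The third round computes $Aw$. The remaining terms involve only known functions.

By Lemma~\ref{lem:info}, an algorithm with at most $mT/3$ calls succeeds with probability at most $1/4$ on the random problem. The same then holds for some fixed choice of the matrices. Thus $N(\eps)>mT/3$, and the values of $m$ and $T$ give the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nogap}]
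Use Problem~I with the same rescaling and the same $T$ and $\Lambda$, but with $m$ arbitrary. Lemmas~\ref{lem:basic}--\ref{lem:info} do not require $\Gamma\le T$, so more than $mT/3$ calls are needed. In normalized variables $\varphi=g+\iota_{\ker A}$. By Lemma~\ref{lem:basic}, $S=0$ on $\ker A$ and $\varphi(0)-\inf\varphi\le5T$, which rescales to at most $\Delta$. The function $\cL(0,\cdot)$ is constant, so $y_0$ maximizes it. It remains to let $m\to\infty$.
\end{proof}

\section{Applications}\label{sec:appli}

\paragraph{Nonlinear programming}
Consider the minimization of $f(x)$ subject to $c(x)\in\mathcal K$, where $\mathcal K$ is closed and convex. Suppose that $\nabla f$ is $L_0$-Lipschitz and that the Jacobian $J_c$ is $L_1$-Lipschitz with $\norm{J_c}\le L_{xy}$. Suppose also that $c(x_0)\in\mathcal K$ and $f(x_0)-\inf_{\R^d}f\le\Delta$. Take $\Phi(x,y)=f(x)+\ip y{c(x)}$ and let $h$ be the support function of $\mathcal K$. Assumptions~\ref{as:1} and~\ref{as:2} hold with $L_{yy}=\mu=0$. Definition~\ref{def:stat} then asks for some $v\in\mathcal K$ such that $y$ is normal to $\mathcal K$ at $v$ and
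\[
\norm{\nabla f(x)+J_c(x)^\top y}\le\eps,\qquad\norm{c(x)-v}\le\eps .
\]
For small $\eps$, \algoone{} finds such a point within the number of iterations given by~\eqref{eq:main}. It uses only $\nabla f$, $c$, products with $J_c^\top$ and projections onto $\mathcal K$.

The hard problems of Theorem~\ref{thm:lower} have this form with $\mathcal K=\{0\}$, which proves the last column of Table~\ref{tab}. By Lemma~\ref{lem:basic}(iv), their Jacobians have full row rank everywhere. Assuming linear independence of the constraints, without a quantitative constant, therefore does not improve the rates.

\paragraph{Plug-and-play image restoration}
The imaging model of~\cite{TCP} corresponds to
\[
\Phi(x,y)=g(x)+\ip{Ax-b}y,\qquad h(y)=\frac{\sigma^2}{2\lambda}\norm y^2,
\]
where $A$ is the forward operator, $b$ the observation and $\sigma$ the noise level. The operator $\prox g$ is a trained denoiser~\cite{HLP}, which imposes $\eta_x=1$. The analysis of~\cite{TCP} then requires $\lambda<\sigma^2/((2+2\sqrt2)\norm A^2)$. The relaxed method of~\cite{TCP2} admits every finite $\lambda$, with a relaxation parameter that vanishes as $\lambda\to\infty$.

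Suppose that $g$ is $C^1$, bounded below and $\frac12$-weakly convex, and that $A\bar x=b$ for some $\bar x$. We apply Remark~\ref{rem:weak} with
\[
L_0=\tfrac12,\qquad L_1=L_{yy}=\mu=0,\qquad\Delta\ge g(\bar x)-\inf g+\tfrac12\norm{\bar x-x_0}^2 .
\]
Then $\eta_x=1$, and the primal step of \algotwo{} is the single denoiser call $x_{k+1}=\prox g(z_k-A^\top\tilde y_k)$. The algorithm reaches an $\eps$-stationary pair in
\[
\cO\big(\norm A\Delta^{3/2}\eps^{-3}+(1+\norm A^2)\Delta\eps^{-2}+1\big)
\]
iterations for every $\lambda\in(0,+\infty]$, including the constrained problem $Ax=b$. This guarantee concerns the primal-dual residual. For finite $\lambda$ it implies $\norm{\nabla\varphi(x)}\le(1+\lambda\norm A/\sigma^2)\,\eps$.

\section{Conclusions and perspectives}

A finite initial duality gap can replace both strong concavity and boundedness of the dual domain. The optimal exponent is then $3$ for couplings with a Lipschitz gradient and $7/2$ for Lagrangians of nonlinear constraints. Both exponents are attained by alternating single-loop algorithms, with either a gradient step or a proximal step in the primal variable.

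One regime of Assumption~\ref{as:1} remains open. When $\mu=0$ and both $L_1$ and $L_{yy}$ are positive, our bounds place the exponent between $7/2$ and $4$. Our lower bounds also concern the high-dimensional, matrix-free model, and do not apply as stated to methods that factorize the constraint Jacobian. Step-size rules that do not require knowledge of $\Delta$, and stochastic oracles, are natural next steps.

\appendix

\section{Proof of Lemma~\ref{lem:center}}\label{app:center}

\begin{proof}
(i) The point $X(y,z)$ solves $\nabla_x\Phi(x,y)+px=pz$, and the left-hand side is $\frac p2$-strongly monotone in $x$.

(ii) For all $x$ and $y$,
\begin{equation}\label{eq:shift}
P(x,y,z')=P(x,y,z)+p\ip{z-x}{z'-z}+\tfrac p2\norm{z'-z}^2 .
\end{equation}
We take $x=\hat x(z)$ in the min-max expression~\eqref{eq:saddle} of $\psi(z')$ and use~\eqref{eq:shift}.

(iii) Write $X=X(y,z)$ and $\hat x=\hat x(z)$. We insert $P(x,y,z)\ge P(X,y,z)+\frac p4\norm{x-X}^2$ into~\eqref{eq:shift} and minimize over $x$. This gives
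\[
\cD(y,z')\ge\cD(y,z)+p\ip{z-X}{z'-z}-\tfrac p2\norm{z'-z}^2 .
\]
Together with (ii), it yields
\[
\cG(y,z')\le\cG(y,z)+p\ip{X-\hat x}{z'-z}+p\norm{z'-z}^2 .
\]
By strong convexity and~\eqref{eq:saddle},
\[
\tfrac p4\norm{X-\hat x}^2\le P(\hat x,y,z)-H(y)-\cD(y,z)\le\cG(y,z).
\]
The last two inequalities give $\cG(y,z')\le\big(\sqrt{\cG(y,z)}+\sqrt p\norm{z'-z}\big)^2$.

(iv) Apply (iii) with $y=\hat y(z)$, and use the strong concavity of $\cD(\cdot,z')$.
\end{proof}

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\begin{proof}
(i) We have $|s|\le1$, $0\le s'\le1$ and $|s''|\le1$ almost everywhere. The functions $\chi$ and $\varrho(\cdot-\frac72)$ are never both nonzero. Hence $|\partial_a\gamma|,|\partial_b\gamma|\le1$, and almost everywhere $|\partial_{aa}\gamma|,|\partial_{bb}\gamma|\le1$ and $|\partial_{ab}\gamma|\le\frac12$. Each of the $2T$ coordinates appears in one term of $G$. So $\norm{\nabla G}\le\sqrt{2T}$ and $\nabla G$ is $2$-Lipschitz.

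The radial profile $Q$ of $q$ satisfies $0\le Q''\le2$ and $0\le Q'(r)\le\min\{2r,2\sqrt T\}$. So $\norm{\nabla q}\le2\sqrt T$ and $\nabla q$ is $2$-Lipschitz. The weight $\pi$ is $(2+\sqrt2)/\sqrt T$-Lipschitz. By~\eqref{eq:gradg}, $\norm{\nabla g}\le2\sqrt T$, and $\nabla g$ has Lipschitz constant at most $2+(2+\sqrt2)^2\le14$. Since $G(0)=0$, we have $G(x)\le\sqrt{2T}\norm x\le q(x)$ for $\norm x\ge R'$, and $g=q$ there. None of these arguments is affected by deleting terms.

(ii) We have $G(0)-q(0)\ge T$, so $g(0)=G(0)-T/2$. The two inequalities follow from $\varrho(t)\ge t-\frac12$ and $\varrho\ge0$.

(iii) Let $\tilde\gamma(a,b)=\gamma(a,b)-a+b=\varrho(a-\frac72)-a+\chi(a)s(b)$. Then $G=S+\sum_i\tilde\gamma(a_i,b_{i+1})$ and $\tilde\gamma\ge-5$. Moreover,
\[
a\,\partial_a\tilde\gamma+b\,\partial_b\tilde\gamma=a\big(\varrho'(a-\tfrac72)-1\big)+a\chi'(a)s(b)+b\chi(a)s'(b)\ge-\tfrac92-\tfrac74-\tfrac32\ge-8 .
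\]
Both claims follow, since $S$ is linear.

(iv) Each block of $Ax$ involves two blocks of $x$, and each block of $x$ appears at most twice. This gives $\norm A\le2\Lambda$. Along path $i$, the inner products of the blocks $(Ax)_{i,j}$ with their hidden vectors form a telescoping sum equal to $\Lambda(a_i-b_i)/\sqrt m$. The Cauchy--Schwarz inequality over the $mT$ blocks gives $|S(x)|\le W\norm{Ax}$.

Finally, let $v=A^\top y$. Then $\norm{v_{i,0}}=\Lambda\norm{y_{i,1}}/\sqrt m$, and $\norm{v_{i,j}}\ge\Lambda\big(\norm{y_{i,j+1}}-\norm{y_{i,j}}\big)$ for $0<j<m$. For every $j$ it follows that
\[
\Lambda\norm{y_{i,j}}\le\sqrt m\norm{v_{i,0}}+\sum_{0<l<m}\norm{v_{i,l}}\le\sqrt{2m}\,\Big(\sum_{l=0}^m\norm{v_{i,l}}^2\Big)^{1/2}.
\]
Squaring and summing over $i$ and $j$ gives $\Lambda^2\norm y^2\le2m^2\norm{A^\top y}^2$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.

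\bibitem{CGT} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. On the complexity of finding first-order critical points in constrained nonlinear optimization. \emph{Math. Program.}, 144, 2014. Corrigendum, 161, 2017.

\bibitem{Gra} G.~N. Grapiglia. Worst-case evaluation complexity of a quadratic penalty method for nonconvex optimization. \emph{Optim. Methods Softw.}, 38, 2023.

\bibitem{HLP} S.~Hurault, A.~Leclaire and N.~Papadakis. Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. \emph{ICML}, 2022.

\bibitem{KMM} W.~Kong, J.~G. Melo and R.~D.~C. Monteiro. Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs. \emph{SIAM J. Optim.}, 29, 2019.

\bibitem{KM} W.~Kong and R.~D.~C. Monteiro. An accelerated inexact proximal point method for solving nonconvex-concave min-max problems. \emph{SIAM J. Optim.}, 31, 2021.

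\bibitem{LTZJ} H.~Li, Y.~Tian, J.~Zhang and A.~Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. \emph{NeurIPS}, 2021.

\bibitem{LNPZ} J.~Li, M.~Nagarajan, S.~Pan and N.~Zhang. Smoothing meets perturbation: unified and tight analysis for nonconvex-concave minimax optimization. arXiv:2602.14185, 2026.

\bibitem{LMX} Q.~Lin, R.~Ma and Y.~Xu. Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization. \emph{Comput. Optim. Appl.}, 82, 2022.

\bibitem{LJJ} T.~Lin, C.~Jin and M.~I. Jordan. Near-optimal algorithms for minimax optimization. \emph{COLT}, 2020.

\bibitem{LLX} W.~Liu, Q.~Lin and Y.~Xu. First-order methods for affinely constrained composite non-convex non-smooth problems: lower complexity bound and near-optimal methods. arXiv preprint, 2023.

\bibitem{Nes} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.

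\bibitem{OLR} D.~M. Ostrovskii, A.~Lowy and M.~Razaviyayn. Efficient search of first-order Nash equilibria in nonconvex-concave smooth min-max problems. \emph{SIAM J. Optim.}, 31, 2021.

\bibitem{PZL} S.~Pan, T.~Zheng and J.~Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.

\bibitem{Roc} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{SH} H.~Sun and M.~Hong. Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms. \emph{IEEE Trans. Signal Process.}, 67, 2019.

\bibitem{TCP} G.~Tapia-Riera, C.~Castera and N.~Papadakis. On the convergence of proximal algorithms for weakly-convex min-max optimization. arXiv:2603.28484, 2026.

\bibitem{TCP2} G.~Tapia-Riera, C.~Castera and N.~Papadakis. On the Chambolle--Pock method for weakly convex-strongly concave problems. arXiv:2612.33527, 2026.

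\bibitem{TJNO} K.~K. Thekumparampil, P.~Jain, P.~Netrapalli and S.~Oh. Efficient algorithms for smooth minimax optimization. \emph{NeurIPS}, 2019.

\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.

\bibitem{WGY} Q.~Wu, Z.~Gu and J.~Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.

\bibitem{WZZ} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229, 2026.

\bibitem{XZXL} Z.~Xu, H.~Zhang, Y.~Xu and G.~Lan. A unified single-loop alternating gradient projection algorithm for nonconvex-concave and convex-nonconcave minimax problems. \emph{Math. Program.}, 201, 2023.

\bibitem{ZL} J.~Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. \emph{SIAM J. Optim.}, 30, 2020.

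\bibitem{ZXSL} J.~Zhang, P.~Xiao, R.~Sun and Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. \emph{NeurIPS}, 2020.

\bibitem{ZXS} M.~Zhang, Z.~Xu and A.~M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex--concave minimax optimization. arXiv:2609.17973, 2026.

\bibitem{ZYGKH} S.~Zhang, J.~Yang, C.~Guzm\'an, N.~Kiyavash and N.~He. The complexity of nonconvex-strongly-concave minimax optimization. \emph{UAI}, 2021.

\end{thebibliography}
\end{document}
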